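\documentclass[11pt]{article}

\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\phis}{\varphi_s}
\newcommand{\phid}{\varphi_d}
\newcommand{\phir}{\varphi_r}
\newcommand{\phie}{\varphi_e}
\newcommand{\phic}{\varphi_c}
\newcommand{\WN}{\mathscr{W}_N}
\newcommand{\DN}{\mathscr{D}_N}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmg}{\operatorname{dmg}}
\newcommand{\supp}{\operatorname{supp}}

\title{Complexes of binary units whose integrated information is within\\
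a polynomial factor of the largest possible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In integrated information theory (IIT~4.0), a substrate of $N$ binary units has
integrated information $\Phi=O(N^2\,2^{2^N})$. The fastest growth proved for a
\emph{complex}, a substrate that prevails over all of its subsystems, has been
$2^{\Theta(N^2)}$. We reduce this gap to a factor $O(N^{3/4})$. For every $N\ge50$ we
construct a wheel $\WN$, made of $N-1$ parity gates and one noisy hub, which is a complex
in every state. It has $\Phi\ge 2^{2^{N-3}}/(50N)$ in every state, and at the all-ones
state
\[
  \Phi(\WN,\one)\;\ge\;\frac{2^{2^N}}{8000\,N}.
\]
We also lower the ceiling: every substrate of $N\ge8$ binary units has
$\Phi\le300\,N^{-1/4}\,2^{2^N}$. The largest value of $\log_2\Phi$ on a complex of $N$
binary units is therefore $2^N-\Theta(\log N)$. The leading term does not need noise. For
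every $N\ge4$, a deterministic wheel is a complex in every state that has a predecessor,
and has $\Phi\ge2^{2^N-2N-2}$ at the all-ones state.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Integrated information theory~\cite{iit40} puts two questions to a physical system. The
first is whether it is a complex, that is, whether it is more irreducible than every
candidate overlapping it. The second, asked only of a complex, is how much causal
structure it specifies. The answer to the second is a number $\Phi$, summed over the
irreducible subsets of units, called distinctions, and over the overlapping sets of
distinctions, called relations. We ask how large $\Phi$ can be on a complex of $N$ binary
units.

There are fewer than $2^N$ distinctions, and hence fewer than $2^{2^N}$ relations.
Zaeemzadeh and Tononi~\cite{zt} bounded what these can contribute and obtained the
ceiling $\Phi=O(N^2\,2^{2^N})$. They also evaluated several constructions numerically,
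and found that the size of the purviews matters more than the strength of the individual
distinctions. Whether those constructions are complexes was outside their scope.

The first lower bound for a growing family of complexes is due to
Mayeux~\cite{mayeux}, and it is our starting point. He proved, with verification in Lean,
that a cycle of three-input exclusive-or gates is a complex in every state when $N\ge8$
and $3\nmid N$, and that at the all-ones state
\[
  \Phi\;\ge\;2^{\lfloor N^2/8\rfloor}\cdot\frac{2^{-N}}{2N}-1 .
\]
He had expected doubly exponential growth, and observed that it would follow from
exponentially many distinctions with a unit in common, but found only quadratically many
on the cycle. We know of no later improvement of either bound. In related work,
Tanabe~\cite{tanabe} computes the system integrated information $\phis$ of noisy cycles
exactly, and Aaronson~\cite{aaronson} used linear networks to obtain large values of an
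earlier version of the measure.

To come near the ceiling, nearly every subset of units must be a distinction, and nearly
all of these distinctions must meet in one unit. This suggests a hub that is read by all
the other units and reads them in turn. The difficulty is exclusion: the hub together with
a few neighbours threatens to be more irreducible than the whole. Hub-like designs were
set aside in~\cite{mayeux}.

Our construction joins the other units in a directed ring and makes the hub respond only
weakly to its inputs. In the main example, a subsystem that keeps the hub but breaks the
ring can be cut in half at the expense of the hub alone, whereas the whole cannot. Yet the
weak response of the hub is enough to give every set of ring units an irreducible effect
at the all-ones state. The resulting complex has $\Phi=\Omega(2^{2^N}/N)$. We then show
that some polynomial loss is unavoidable in any substrate, because $N$ units cannot
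respond strongly to most of the $\binom N2$ pairs. Together these results determine the
largest $\log_2\Phi$ up to the constant in its second-order term.

\paragraph{Organization.} Section~\ref{sec:prelim} recalls the definitions, and
Section~\ref{sec:substrate} presents the two wheels and the theorems.
Section~\ref{sec:damage} computes what a partition of a wheel costs. Exclusion is proved
in Section~\ref{sec:exclusion}, the distinctions are found in Section~\ref{sec:dist}, and
the bounds follow in Sections~\ref{sec:lower} and~\ref{sec:upper}.
Section~\ref{sec:scope} records the limits of the results.

\paragraph{How to read this paper.} The statements are all in
Section~\ref{sec:substrate}. The proofs of exclusion and of the lower bound are
independent of one another once Section~\ref{sec:damage} is in hand. The upper bound uses
only the definitions.

\section{Preliminaries}
\label{sec:prelim}

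We use IIT~4.0 as published in~\cite{iit40}; see also~\cite{marshall} for the system
level. Logarithms are to base two, and $y_+=\max\{y,0\}$. A substrate is a set $U$ of $N$
units with values $\pm1$. Given the state $x$, they update independently, unit $k$ taking
the value $b$ with probability $p_k(b\mid x)$. The current state $s$ is always assumed to
have a \emph{predecessor}, a state leading to it with positive probability, since causes
are otherwise undefined.

For $K\subseteq U$, let $p_k(b\mid x_K)$ be the uniform average of $p_k(b\mid x)$ over the
coordinates outside $K$. Every function of $x$ has a Fourier expansion
$f=\sum_{T}\hat f(T)\chi_T$, where $\chi_T(x)=\prod_{i\in T}x_i$. Averaging outside $K$
keeps exactly the terms with $T\subseteq K$.

\paragraph{Mechanisms.} Fix nonempty sets $M,Z\subseteq U$, the mechanism and the purview.
For a state $z$ of $Z$ put
\[
  \pi_e(z)=\prod_{k\in Z}p_k(z_k\mid s_M),\qquad
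  \pi_c(z)=\prod_{k\in M}p_k(s_k\mid z).
\]
The \emph{selectivity} $\sigma$ is $\pi_e(z)$ on the effect side and
$\pi_c(z)/\sum_y\pi_c(y)$ on the cause side. The intrinsic information is respectively
$\sigma\log(\pi_e(z)/\bar\pi_e(z))$ and $\sigma\log(2^{|Z|}\sigma)$, where $\bar\pi_e(z)$
is the mean of $\pi_e(z)$ as $s_M$ ranges over all states of $M$. A state $z$ is
\emph{maximal} if it maximizes the intrinsic information. On the cause side this is the
same as maximizing $\pi_c$.

A partition $\theta$ of $(M,Z)$ is a family of pairs $(M_i,Z_i)$ with
$M=\bigsqcup M_i$ and $Z=\bigsqcup Z_i$. Empty sets are allowed, and $M_i=M$ requires
$Z_i=\emptyset$. Its normalizer is $\Nm(\theta)=|M||Z|-\sum_i|M_i||Z_i|$. Its \emph{loss}
$\ell(\theta)$ is, on the effect and cause sides respectively,
\[
  \sum_i\sum_{k\in Z_i}\log\frac{p_k(z_k\mid s_M)}{p_k(z_k\mid s_{M_i})},
  \qquad
  \sum_i\sum_{k\in M_i}\log\frac{p_k(s_k\mid z)}{p_k(s_k\mid z_{Z_i})}.
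\]
Its \emph{value} is $\varphi(\theta)=\sigma\,\ell(\theta)_+$, read as $0$ if $\sigma=0$. A
\emph{minimizer} is a partition minimizing $\varphi(\theta)/\Nm(\theta)$, and
$\varphi(Z,z)$ is the largest value of a minimizer. Thus, for every partition $\theta$,
\begin{equation}
\label{eq:crude}
  \varphi(Z,z)\;\le\;\frac{\max_\vartheta\Nm(\vartheta)}{\Nm(\theta)}\,\varphi(\theta).
\end{equation}
The numbers $\phie(M)$ and $\phic(M)$ are the maxima of $\varphi(Z,z)$, on the two sides,
over all $Z$ and all maximal $z$. A purview $(Z,z)$ attaining the maximum is called
\emph{winning}. Finally $\phid(M)=\min\{\phie(M),\phic(M)\}$.

\paragraph{Systems.} For a candidate $S\subseteq U$, the units outside $S$ are treated as
in~\cite[Eqs.~3--4]{iit40}. On the effect side they are fixed in their current state. On
the cause side each $p_k$ is averaged over their past state, whose distribution is the
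posterior given $s$ under a uniform prior on the past of $U$. Call the resulting rules
$p^e_k$ and $p^c_k$. The effect state $e$, the cause state $c$ and their selectivities are
defined from these rules as above, with $M=Z=S$.

A system partition divides $S$ into at least two nonempty blocks, each labelled
$\leftarrow$, $\rightarrow$ or $\leftrightarrow$. The link from $i$ to $k$ is
\emph{spared} if the two units share a block, or if the block of $i$ is labelled
$\leftarrow$ and that of $k$ is labelled $\rightarrow$. All other links are cut, and
$\Nm(\theta)\le|S|(|S|-1)$ is their number. If $Y_k$ is the set of units whose link to $k$
is spared, the two losses are
\[
  \sum_{k\in S}\log\frac{p^e_k(e_k\mid s_S)}{p^e_k(e_k\mid s_{Y_k})},
  \qquad
  \sum_{k\in S}\log\frac{p^c_k(s_k\mid c)}{p^c_k(s_k\mid c_{Y_k})}.
\]
The value of $\theta$ is the smaller of its values $\sigma\,\ell(\theta)_+$ on the two
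sides, and $\phis(S,s)$ is the largest value of a minimizer. So~\eqref{eq:crude} holds for
$\phis$ too. The \emph{cut into} a set $P$ labels $P$ with $\leftarrow$ and $S\setminus P$
with $\rightarrow$. It cuts only the links entering $P$, and has normalizer
$|P|\,|S\setminus P|$.

\paragraph{Exclusion.} The substrate is a \emph{complex} in state $s$ if $\phis(U,s)$
strictly exceeds $\phis(S,s)$ for all nonempty $S\subsetneq U$. As in~\cite{mayeux}, a
single unit has $\phis=0$; Remark~\ref{rem:variants} covers the other convention.

\paragraph{Structure and ties.} Take $S=U$. A mechanism is a \emph{distinction} if
$\phid(M)>0$ and it has winning cause and effect purviews that are \emph{congruent},
meaning that their states agree with $c$ and $e$ respectively. Following~\cite{mayeux}, a
\emph{selector} picks one such pair for each distinction; we let it also pick $c$ and $e$
when these are tied. The support $\supp M$ is the union of the two purviews, as sets of
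pairs (unit, state). For a set $\mathbf d$ of two or more distinctions,
\begin{equation}
\label{eq:rel}
  \phir(\mathbf d)=\Bigl|\bigcap_{M\in\mathbf d}\supp M\Bigr|\cdot
  \min_{M\in\mathbf d}\frac{\phid(M)}{|\supp M|}
\end{equation}
\cite[Eq.~8]{zt}. For a single distinction the first factor is replaced by the size of the
overlap of its two purviews. Then $\Phi$ is the sum of $\phid$ over distinctions and of
$\phir$ over nonempty sets of distinctions. All our bounds hold for every selector, and
hence for the supremum $\Phi_{\max}$ of~\cite{mayeux}.

\section{The substrates and the results}
\label{sec:substrate}

Put one unit at the centre of a wheel and the others around the rim. A rim unit turns on
when the unit before it agrees with the hub. Our two substrates differ only in what the
hub does. In one it detects unanimity. In the other it is a slightly biased coin, which
listens a little to one rim unit and very faintly to everything else.

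\begin{definition}[The wheels]
Let $N\ge4$, $n=N-1$ and $U=\{h\}\sqcup\mathbb Z_n$. A \emph{wheel} is a substrate in
which each rim unit $k\in\mathbb Z_n$ updates deterministically to $x_{k-1}x_h$. It is
specified by its hub rule $f(x)=p_h(+1\mid x)$. The \emph{deterministic wheel} $\DN$ has
$f(x)=1$ if $x=\pm\one$ and $f(x)=0$ otherwise. The \emph{noisy wheel} $\WN$ has
\[
  f(x)=\frac12+\frac{27x_0+x_h+\bar x+\bar x^{\,2}}{600},
  \qquad \bar x=\frac1n\sum_{k\in\mathbb Z_n}x_k .
\]
\end{definition}

Both hub rules have nonnegative Fourier coefficients, the first being
$2^{1-N}\sum_{|T|\text{ even}}\chi_T$. The coefficients of $x_h+\bar x+\bar x^2$ sum to
$3$, so in $\WN$
\begin{equation}
\label{eq:hub}
  p_h(b\mid x_K)\in
  \begin{cases}
    [0.54,\,0.55], & 0\in K,\ b=x_0,\\
    [0.45,\,0.46], & 0\in K,\ b=-x_0,\\
    [0.495,\,0.505], & 0\notin K.
  \end{cases}
\end{equation}

\begin{lemma}
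\label{lem:basic}
Take the whole wheel as candidate, in state $s$.
\begin{enumerate}
\item[(i)] The equations $x_{k-1}x_h=s_k$, $k\in\mathbb Z_n$, have exactly two solutions,
  which are negatives of each other. The effect state has $e_k=s_{k-1}s_h$ on the rim.
\item[(ii)] In $\DN$, if $s$ has a predecessor, its predecessors are these two solutions.
  The effect and cause selectivities are $1$ and $1/2$. The state $\one$ is fixed.
\item[(iii)] In $\WN$ every state has a predecessor. The cause state is the solution with
  $c_0=s_h$, the effect state has $e_h=s_0$, and both selectivities lie in
  $[0.54,0.55]$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the choice of $x_h$ determines the other coordinates. An effect state of positive
probability must have the stated values on the rim. If its hub value is $b$, its intrinsic
information is
\begin{equation}
\label{eq:ii}
  p_h(b\mid s)\Bigl(N+\log\frac{p_h(b\mid s)}{p_h(b\mid s)+p_h(b\mid -s)}\Bigr),
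\end{equation}
which is positive when $p_h(b\mid s)\ge1/2$. So the effect state has positive probability.
Part (ii) holds because every rule of $\DN$ is deterministic and unchanged by
$x\mapsto-x$. In (iii), by~\eqref{eq:hub}, the two solutions lead to $s$ with
probabilities in $[0.54,0.55]$ and $[0.45,0.46]$, which gives the claims about causes. Also
\eqref{eq:ii} is greater than $(N-1)/2$ for $b=s_0$ and less than $(N-1)/2$ for $b=-s_0$.
\end{proof}

There are three results. The wheels satisfy exclusion; their integrated information is
doubly exponential; and no substrate exceeds the noisy wheel at $\one$ by more than a
factor $O(N^{3/4})$.

\begin{theorem}[Exclusion]
\label{thm:exclusion}
\leavevmode
\begin{enumerate}
\item[(a)] For $N\ge50$, $\WN$ is a complex in every state $s$. Indeed $\phis(U,s)>0.45$,
  and $\phis(S,s)<0.34$ for all nonempty $S\subsetneq U$.
\item[(b)] For $N\ge4$, $\DN$ is a complex in every state $s$ that has a predecessor.
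  Indeed $\phis(U,s)>0$, and $\phis(S,s)=0$ for all nonempty $S\subsetneq U$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound]
\label{thm:lower}
For every selector the following hold.
\begin{enumerate}
\item[(a)] For $N\ge50$,
\[
  \Phi(\WN,\one)\ge\frac{2^{2^N}}{8000\,N},
  \qquad\text{and}\qquad
  \Phi(\WN,s)\ge\frac{2^{2^{N-3}}}{50\,N}\quad\text{in every state } s .
\]
\item[(b)] For $N\ge4$, \ $\Phi(\DN,\one)\ge2^{2^N-2N-2}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Upper bound]
\label{thm:upper}
For every substrate of $N\ge8$ binary units, every state with a predecessor and every
selector,
\[
  \Phi\;\le\;300\,N^{-1/4}\,2^{2^N}.
\]
\end{theorem}

Let $\Phi^*(N)$ be the supremum of $\Phi$ over all substrates of $N$ binary units and all
states in which they are complexes. For $N\ge50$ the three theorems give
\[
  2^N-\log N-13\;\le\;\log\Phi^*(N)\;\le\;2^N-\tfrac14\log N+9 .
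\]
Among deterministic complexes, the setting of~\cite{mayeux}, the largest $\log\Phi$ is
$2^N-O(N)$. At twenty units the bound of~\cite{mayeux} is about $2.7\times10^7$, while
Theorem~\ref{thm:lower}(b) gives more than $10^{315640}$.

\section{The damage model}
\label{sec:damage}

Mayeux~\cite{mayeux} evaluates a partition of parity gates by counting the gates it
damages. We use the same device, with a correction for the hub.

Consider either side, for a mechanism with a purview of positive selectivity or for the
whole wheel as candidate. Call the units that index the terms of the loss
\emph{receivers}, and the units conditioned on \emph{senders}. Thus for a mechanism the
receivers form $Z$ on the effect side and $M$ on the cause side. A rim receiver $k$ is
\emph{live} if both $k-1$ and $h$ are senders. It is \emph{damaged} by $\theta$ if it is
live and $\theta$ cuts at least one of these two inputs. Write $\dmg(\theta)$ for the
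number of damaged units. Write $\eta(\theta)$ for the hub's term in the loss, with
$\eta=0$ if the hub is not a receiver.

\begin{proposition}[Damage reduction]
\label{prop:damage}
In any wheel, $\ell(\theta)=\dmg(\theta)+\eta(\theta)$. In $\WN$, for all
$K'\subseteq K$, $x$ and $b$,
\begin{equation}
\label{eq:eta}
  \Bigl|\log\frac{p_h(b\mid x_K)}{p_h(b\mid x_{K'})}\Bigr|\le\log\frac{10}{9}<0.153 ,
\end{equation}
and in particular $|\eta(\theta)|<0.153$.
\end{proposition}

\begin{proof}
A rim unit has probability $1/2$ as soon as one of its inputs is averaged. So a rim
receiver that is not live contributes $0$. A live one has probability $1$ before the
partition, since the selectivity is positive. It contributes $1$ if damaged and $0$
otherwise. The two probabilities in~\eqref{eq:eta} are at least $0.45$, and they differ by
Fourier terms of total size at most $30/600$.
\end{proof}

\begin{lemma}[No damage]
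\label{lem:nodamage}
The only system partition of a whole wheel with $\dmg(\theta)=0$ is the cut into $\{h\}$.
\end{lemma}

\begin{proof}
A spared link between two blocks ends in a block labelled $\rightarrow$, and no spared
link leaves such a block. A directed cycle of spared links therefore stays in one block.
So the rim is one block and $\{h\}$ is the other. The links from the hub to the rim are
spared, which forces the labels.
\end{proof}

Enlarging a purview changes the normalizers, and so can move the minimizer. The next lemma
shows that adding useless units never helps. It holds in any substrate and on either side.

\begin{lemma}[Padding]
\label{lem:padding}
Fix a mechanism $M$ and a purview with $\varphi(Z,z)>0$. Let $Z=Z'\sqcup E$ with both sets
nonempty. Write $z'$ for the restriction of $z$ to $Z'$, and $\theta'$ for the partition
of $(M,Z')$ obtained by deleting $E$ from a partition $\theta$ of $(M,Z)$. Suppose that
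\begin{enumerate}
\item[(1)] $(Z',z')$ has strictly larger selectivity than $(Z,z)$;
\item[(2)] there is $D\ge0$ such that $\ell(\theta)\ge\ell(\theta')-D$ for all $\theta$,
  with equality whenever $(\emptyset,E)$ is a pair of $\theta$.
\end{enumerate}
Then $\varphi(Z,z)<\varphi(Z',z')$.
\end{lemma}

\begin{proof}
Let $\theta_0$ be a minimizer for $(Z',z')$, with loss $\ell_0$. Adjoin the pair
$(\emptyset,E)$ to get a partition $\theta_1$ of $(M,Z)$. Its normalizer is
$\Nm(\theta_0)+|M||E|$, and its loss $\ell_1=\ell_0-D$ is positive by~\eqref{eq:crude}.
Hence $\ell_0>0$, and the minimality of $\theta_0$ gives
$\Nm(\theta')\le\Nm(\theta_0)\,\ell(\theta')/\ell_0$ for all $\theta'$. If
$\ell(\theta)>\ell_1$, then
\[
  \Nm(\theta)\le\Nm(\theta')+|M||E|
  \le\Nm(\theta_0)\,\frac{\ell(\theta)+D}{\ell_1+D}+|M||E|
  <\frac{\ell(\theta)}{\ell_1}\,\Nm(\theta_1),
\]
so $\theta$ is not a minimizer. Every minimizer for $(Z,z)$ thus has loss at most
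$\ell_1\le\ell_0$, and (1) finishes the proof.
\end{proof}

\section{Exclusion}
\label{sec:exclusion}

We prove Theorem~\ref{thm:exclusion}, beginning with $\WN$ for $N\ge50$.

\paragraph{The whole wheel: $\phis>0.45$.} Under the cut into $\{h\}$ the hub retains only
its own state. By~\eqref{eq:hub} and Lemma~\ref{lem:basic}(iii), the value of this cut on
each side is at least
\begin{equation}
\label{eq:hubcut}
  0.54\,\log\frac{0.54}{0.505}\;>\;0.051 .
\end{equation}
Its ratio of value to normalizer therefore exceeds $0.051/(N-1)$.

Now let $P$ consist of the hub and $\lfloor N/2\rfloor-1$ consecutive rim units. The cut
into $P$ damages only the first of them. Its value is at most $0.55\cdot1.153<0.635$ and
its normalizer is at least $(N^2-1)/4$, so its ratio is below $2.54/(N^2-1)$. For
$N\ge50$ this is less than $0.051/(N-1)$. Hence the cut into $\{h\}$ is not a minimizer.
By Lemma~\ref{lem:nodamage} every minimizer damages a rim unit, and
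\[
  \phis(U,s)\ge0.54\,(1-0.153)>0.45 .
\]

\paragraph{Proper subsystems: $\phis<0.34$.} Let $2\le|S|<N$. There are three cases.

Suppose that $h\in S$. Here we adapt the shielded balanced cut of~\cite{mayeux}. Some rim
unit is missing from $S$; list the rim units of $S$ in cyclic order, starting after it.
Let $P$ consist of $h$ and the first $\lfloor|S|/2\rfloor-1$ units of the list. Each input
of a rim unit of $P$ lies in $P$ or outside $S$, so the cut into $P$ affects only the hub.
On the effect side its loss is below $0.153$ by~\eqref{eq:eta}, and the selectivity is at
most $0.55$. By~\eqref{eq:crude},
\[
  \phis(S,s)\le\frac{|S|(|S|-1)}{(|S|^2-1)/4}\cdot0.55\cdot0.153<0.34 .
\]

Suppose that $S$ is a proper subset of the rim. Some $k\in S$ then has both inputs outside
$S$. The cut into $\{k\}$ has no loss, so $\phis(S,s)=0$.

Suppose finally that $S$ is the whole rim. By Lemma~\ref{lem:basic}(iii), the posterior
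$\rho$ of the hub's past state gives each sign a probability in $[0.45,0.55]$. The cause
rules are $p^c_k(s_k\mid x)=\rho(s_kx_{k-1})$. Their product sums to $1$ over the states
$x$ of the rim, so the cause selectivity is at most $0.55^n$. Each unit contributes at
most $\log1.1<1$ to any cause loss. Hence $\phis(S,s)\le n\cdot0.55^n<0.34$. This
proves~(a).

\paragraph{The deterministic wheel.} For the whole of $\DN$, all unpartitioned
probabilities equal $1$, so $\eta\ge0$ on both sides. A partition that damages a rim unit
therefore has positive value. So does the cut into $\{h\}$, because $f$ is nonconstant on
each of the sets $x_h=1$ and $x_h=-1$. By Lemma~\ref{lem:nodamage}, $\phis(U,s)>0$.

If $2\le|S|<N$, some rim unit $k\in S$ has an input outside $S$. By
Lemma~\ref{lem:basic}(ii), the posterior of the past is uniform on two opposite states. If
exactly one input of $k$ is outside $S$, its cause rule is therefore constantly $1/2$. If
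both are outside, its cause rule again does not depend on the state of $S$. The cut into
$\{k\}$ has no cause loss, so $\phis(S,s)=0$. This proves~(b).\qed

\begin{remark}[Variants]
\label{rem:variants}
One may instead evaluate a single unit by cutting it from itself.
Theorem~\ref{thm:exclusion} is unchanged. Rim units do not read themselves, the noisy hub
scores at most $0.55\cdot0.153$, and the cause rule of the deterministic hub does not
depend on its own state, because $f(x)=f(-x)$.

A recent revision of the theory~\cite{mayner} caps $\phis$ by the intrinsic information
and by $-\log\sigma$ on each side, so that deterministic systems score zero.
Theorem~\ref{thm:exclusion}(a) survives this too. For the whole of $\WN$ these caps are at
least $(N-1)/2$ and $-\log0.55>0.86$, and the values of its subsystems can only fall.
\end{remark}

\section{The distinctions of the wheels}
\label{sec:dist}

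Throughout this section $M$ is a mechanism containing a rim unit, $m=|M|$, and
\[
  A=\{k+1:k\in M\setminus\{h\}\},\qquad B=\{h\}\cup\{k-1:k\in M\setminus\{h\}\}.
\]
Thus $B$ is the set of inputs of the rim units of $M$. The first part of the next lemma
is what places the hub in the support of every such distinction.

\begin{lemma}
\label{lem:rim}
In any wheel and any state:
\begin{enumerate}
\item[(i)] a cause purview with $\varphi(Z,z)>0$ contains $B$;
\item[(ii)] if a partition of $(M,B)$ does no damage on the cause side, then $h\in M$ and
  the hub is cut from all of $B$;
\item[(iii)] if $h\in M$, then $\phie(M)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $Z\not\supseteq B$, some rim unit $k\in M$ is not live. The partition with pairs
$(\{k\},\emptyset)$ and $(M\setminus\{k\},Z)$ then has no loss.

(ii) Let $(M_i,Z_i)$ be the pair with $h\in Z_i$. An undamaged rim unit lies in $M_i$ and
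has both inputs in $Z_i$. So $M_i\supseteq M\setminus\{h\}$ and $Z_i=B$. Since $M_i=M$ is
then forbidden, $h$ belongs to $M$ and lies in a pair with empty purview.

(iii) The mechanism determines the next state of $A$. That state is the unique maximal
one, and has selectivity $1$. A partition of $(M,A)$ without damage would place all of $A$
and all of $M$ in the pair containing $h$, which is forbidden.
\end{proof}

\begin{proposition}[The all-ones state]
\label{prop:ones}
Let the hub rule $f\not\equiv0$ have nonnegative Fourier coefficients, let $s=\one$, and
put $F(K)=p_h(+1\mid\one_K)$.
\begin{enumerate}
\item[(i)] Suppose that $h\notin M$ and that $F(K)<F(M)$ for all $K\subsetneq M$. The
  winning cause purviews are $(B,\pm\one)$, and $\phic(M)\ge1/2$. The only winning effect
  purview is $(\{h\},+1)$, and
  \[
    \phie(M)=F(M)\log\frac{F(M)}{F(K)}
    \quad\text{for some $K\subsetneq M$ minimizing}\quad
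    \frac{\log F(M)-\log F(K)}{|M\setminus K|}.
  \]
\item[(ii)] Suppose that $h\in M$. On each side some winning purview is in the all-ones
  state, and
  \[
    \phid(M)\ge\tfrac12\min\Bigl\{1,\ \log\frac{F(B)}{F(\emptyset)}\Bigr\}.
  \]
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $F(K)=\sum_{T\subseteq K}\hat f(T)$ is positive and nondecreasing in $K$.

\emph{(i), causes.} By Lemma~\ref{lem:rim}(i) we need only consider $Z=B\sqcup E$. The
maximal states are those equal to $\pm\one$ on $B$, and they have selectivity
$2^{-1-|E|}$. The units of $E$ do not affect any loss, so Lemma~\ref{lem:padding} with
$D=0$ rules out $E\ne\emptyset$. For $Z=B$ the two maximal states have the same losses,
all at least $1$ by Lemma~\ref{lem:rim}(ii).

\emph{(i), effects.} No rim receiver is live. A purview without $h$ thus has value zero.
If $h\in Z$, the intrinsic information of $z$ is $2^{1-|Z|}$ times that of $z_h$ alone.
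Since $F(M)>F(\emptyset)$, a maximal state has $z_h=+1$. Lemma~\ref{lem:padding} with
$D=0$ rules out $Z\ne\{h\}$. A partition of $(M,\{h\})$ leaves the hub an arbitrary proper
subset $K$ of $M$. It has positive loss $\log(F(M)/F(K))$ and normalizer $|M\setminus K|$,
which gives the formula.

\emph{(ii), causes.} Every rule $p_k(+1\mid\cdot)$ has nonnegative coefficients, including
the rim rule $\frac12+\frac12x_{k-1}x_h$. For any $Z$, the state $\one_Z$ therefore
maximizes each factor of $\pi_c$, and so is maximal. Any other maximal state $z$ must also
maximize each factor. Then $\chi_T(z)=1$ for every $T\subseteq Z$ that has a positive
coefficient in the rule of some unit of $M$. So $z$ has the same selectivity and losses as
$\one_Z$, and a winning purview can be taken in the all-ones state.

For $Z=B$, the function $\pi_c$ vanishes except at $\pm\one$, so $\one_B$ has selectivity
at least $1/2$. Also $\eta\ge0$. By Lemma~\ref{lem:rim}(ii), each partition either has
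damage at least $1$ or has $\eta=\log(F(B)/F(\emptyset))$. This bounds $\phic$, and
$\phie\ge1$ by Lemma~\ref{lem:rim}(iii).

\emph{(ii), effects.} Let $(Z,z)$ be winning. Its selectivity is positive, so $z$ is all
ones on $Z\cap A$. The other rim units of $Z$ are not live, and their states can be set to
$+1$ without changing any quantity. It remains to exclude $h\in Z$ with $z_h=-1$.

In that case, a partition leaving the hub the set $K\subseteq M$ has
\[
  \eta=\log\frac{1-F(M)}{1-F(K)}\in[-D,0],
  \qquad\text{where } D=\log\frac{1-F(\emptyset)}{1-F(M)},
\]
and $\eta=-D$ if $K=\emptyset$. Since $\varphi(Z,z)>0$, the set $Z'=Z\cap A$ is nonempty.
Its maximal state is all ones, with selectivity $1$, whereas $(Z,z)$ has selectivity at
most $1-F(M)<1$. By Lemma~\ref{lem:padding}, $(Z,z)$ is not winning, a contradiction.
\end{proof}

Away from the all-ones state the faint inputs of the noisy hub may point the wrong way. We
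then use only mechanisms for which its input from unit $0$ is visible on both sides.

\begin{proposition}[Every state]
\label{prop:every}
In any state of $\WN$, every $M\supseteq\{h,0,1\}$ is a distinction with $\phid(M)>0.05$.
\end{proposition}

\begin{proof}
\emph{Effects.} We have $\phie(M)\ge1$. Let $(Z,z)$ be winning. As before, $z$ agrees with
$e$ on $Z\cap A$, and can be made to agree with $e$ on the other rim units. If $h\in Z$,
the intrinsic information as a function of $b=z_h$ is a positive multiple of
\[
  p_h(b\mid s_M)\Bigl(|Z\cap A|+\log\frac{p_h(b\mid s_M)}{\bar p(b)}\Bigr).
\]
Here $\bar p(b)$ is the mean of $p_h(b\mid y)$ over the states $y$ of $M$ that produce $e$
on $Z\cap A$. This set of states is closed under negation, so
$\bar p(b)\in[0.495,0.505]$. Since $0\in M$, \eqref{eq:hub} shows that the expression is
greater than $|Z\cap A|/2$ for $b=s_0$ and less than that for $b=-s_0$. Hence
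$z_h=s_0=e_h$, and the purview is congruent.

\emph{Causes.} Here $|B|=m$, and $0\in B$ because $1\in M$. By Lemma~\ref{lem:rim}(i) we
need only consider $Z=B\sqcup E$; put $r=|E|$. The function $\pi_c$ lies in $[0.54,0.55]$
when $z_B=c_B$, lies in $[0.45,0.46]$ when $z_B=-c_B$, and vanishes otherwise. A maximal
state therefore has $z_B=c_B$. Its selectivity is at least $0.54$ if $r=0$, and at most
$0.55/1.98<0.28$ if $r\ge1$.

We claim that no minimizer does damage. The partition with pairs $(M\setminus\{h\},B)$,
$(\{h\},\emptyset)$ and $(\emptyset,E)$ has loss below $0.153$ and normalizer $m(r+1)$.
Suppose that $\theta$ damages $t\ge1$ units. The $m-1-t$ undamaged rim units lie in one
pair together with their inputs, so
\[
  \Nm(\theta)\le m(m+r)-(m-1-t)(m-t)\le m(r+1)+2mt\le3t\,m(r+1).
\]
Also $\ell(\theta)\ge t-0.153\ge0.847\,t$. Thus $\ell(\theta)/\Nm(\theta)>0.28/(m(r+1))$,
which proves the claim.

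For $r\ge1$ it follows that $\varphi(Z,z)\le0.28\cdot0.153<0.043$. For $r=0$, every
minimizer cuts the hub from all of $B$, by Lemma~\ref{lem:rim}(ii). So
$\varphi(B,c_B)>0.051$ by~\eqref{eq:hub} and~\eqref{eq:hubcut}. The winning cause purview
is therefore $(B,c_B)$, which is congruent.
\end{proof}

\section{The lower bound}
\label{sec:lower}

The passage from distinctions to $\Phi$ is known. It is a special case of the summation
formula for relations in~\cite{iit40,zt}, and it appears, without the terms $\phid$, as
Lemma~7.1 of~\cite{mayeux}.

\begin{lemma}[Family bound]
\label{lem:family}
Suppose that the supports of $R$ distinctions have a common element, and that each of
these distinctions has $\phid(M)/|\supp M|\ge\gamma$. Then $\Phi\ge(2^R-1)\gamma$.
\end{lemma}

\begin{proof}
Each of the distinctions contributes at least $\gamma$, and by~\eqref{eq:rel} so does each
set of two or more of them.
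\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:rim}(i), under any selector, $(h,c_h)$ lies in the support of every
distinction that contains a rim unit. It remains to count these distinctions and to find
$\gamma$.

\emph{The noisy wheel at $\one$.} Here $c=e=\one$. We show that all $2^N-2$ mechanisms
containing a rim unit are distinctions, with $\gamma=1/(1800N)$.

Let $h\in M$. Since $h\in B$, we have $F(B)-F(\emptyset)\ge1/600$, while
$F(\emptyset)\le0.505$. So $\log(F(B)/F(\emptyset))\ge\log(1+1/303)\ge1/303$. By
Proposition~\ref{prop:ones}(ii), $M$ is a distinction with $\phid\ge1/606$. Its support
has at most $N$ elements, so the floor holds.

Let $h\notin M$. For a set $K$ of rim units,
\[
  F(K)=\frac12+0.045\,[0\in K]+\frac{q(|K|)}{600},
  \qquad q(j)=\frac jn+\frac{j^2-j+n}{n^2},
\]
where $[0\in K]$ is $1$ if $0\in K$ and $0$ otherwise. Adding a unit to $K$ raises $F$ by
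at least $1/(600n)$, so Proposition~\ref{prop:ones}(i) applies. Thus $M$ is a distinction,
and its support has $|B|=m+1$ elements. For the set $K$ in that proposition,
$\phie(M)\ge F(M)-F(K)$, because $\log u\ge1-1/u$ for $u\ge1$.

To locate $K$, note that $q\ge0$, $|q'|\le3/n$ and $q''=2/n^2$ on $[0,n]$. For
$\alpha\ge1/2$ the function $g=\alpha+q/600$ therefore satisfies
$gg''\ge1/(600n^2)>(g')^2$. So $\log g$ is strictly convex, and the slope of its chord
from $j$ to $m$ increases strictly with $j<m$. This leaves three possibilities.
\begin{itemize}
\item If $0\notin M$, then $K=\emptyset$ and $F(M)-F(K)\ge m/(600n)$.
\item If $0\in K$, then $K=\{0\}$, $m\ge2$ and $F(M)-F(K)\ge(m-1)/(600n)$.
\item If $0\in M\setminus K$, then $F(M)-F(K)\ge0.045$.
\end{itemize}
In each case $\phie(M)\ge(m+1)/(1800N)$, and $\phic(M)\ge1/2$ obeys the same bound.
Lemma~\ref{lem:family} gives
\[
  \Phi(\WN,\one)\ge\frac{2^{2^N-2}-1}{1800N}\ge\frac{2^{2^N}}{8000N}.
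\]

\emph{The noisy wheel in any state.} Proposition~\ref{prop:every} supplies $2^{N-3}$
distinctions. A support has at most $2N$ elements, so we may take $\gamma=1/(40N)$. Then
$\Phi\ge(2^{2^{N-3}}-1)/(40N)\ge2^{2^{N-3}}/(50N)$.

\emph{The deterministic wheel at $\one$.} Here $e=\one$ and $c=\pm\one$. Negating the
state of a cause purview changes no probability, so Proposition~\ref{prop:ones} provides
congruent purviews for either choice of $c$. We have $F(\emptyset)=2^{1-N}$ and
$F(K)=2^{|K|-N}$ for $K\neq\emptyset$.

Let $m\ge2$. If $h\notin M$, then $F(K)\le F(M)/2$ for all $K\subsetneq M$. So $M$ is a
distinction with $\phid\ge2^{m-N}$, and its support has at most $m+2\le2^m$ elements. If
$h\in M$, then $F(B)\ge2F(\emptyset)$. So $M$ is a distinction with $\phid\ge1/2$, and its
support has at most $2N$ elements. Since $1/(4N)\ge2^{-N}$ for $N\ge4$, we may take
$\gamma=2^{-N}$ and $R=2^N-N-1$. Then $\Phi\ge2^{R-1}\gamma=2^{2^N-2N-2}$.
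\end{proof}

\section{The upper bound}
\label{sec:upper}

A relation is no stronger than its weakest member. We show that, in any substrate, half of
the two-unit mechanisms are weak. Almost every set of mechanisms contains one of these.

Fix a substrate and a state $s$, and put $t=N^{-1/4}$. For a unit $k$, let $f_k$ be one of
the two functions $p_k(\pm1\mid\cdot)$ with mean at most $1/2$. For $i\ne j$ define
\[
  \delta_k(i,j)=\min\bigl\{|\hat f_k(\{i\})|,|\hat f_k(\{j\})|\bigr\}+|\hat f_k(\{i,j\})|,
  \qquad
  \nu_k(i,j)=\min_{b}\,p_k(b\mid s_{\{i,j\}}),
\]
and put $\Delta_k(i,j)=\bigl(\delta_k(i,j)-t\,\nu_k(i,j)\bigr)_+$. Roughly, $\delta_k$
measures what the pair gains by having $k$ in its effect purview, and $\nu_k$ measures
what it pays in selectivity.

\begin{lemma}
\label{lem:pair}
For every pair, $\phie(\{i,j\})\le4t+4\sum_{k\in U}\Delta_k(i,j)$.
\end{lemma}

\begin{proof}
Fix an effect purview $(Z,z)$ of positive selectivity, and put
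$q_k=p_k(z_k\mid s_{\{i,j\}})$. Let $\theta$ have pairs $(\{i\},Z_i)$ and $(\{j\},Z_j)$,
where $k$ goes to $Z_i$ if $|\hat f_k(\{i\})|\ge|\hat f_k(\{j\})|$ and to $Z_j$ otherwise.
Let $q'_k$ be the partitioned probability of $z_k$. The Fourier expansion gives
$|q_k-q'_k|\le\delta_k$. Also $q'_k\ge q_k/2$, since only one input has been averaged. As
$-\log(1-u)\le2u$ on $[0,\frac12]$, we get $\log(q_k/q'_k)\le2\delta_k/q_k$.

The normalizer of $\theta$ is $|Z|$, and no normalizer exceeds $2|Z|$.
By~\eqref{eq:crude},
\[
  \varphi(Z,z)\le2\varphi(\theta)\le4\sum_{k\in Z}\delta_k\prod_{l\in Z\setminus\{k\}}q_l .
\]
Now $\delta_k\le t(1-q_k)+\Delta_k$, because $\nu_k\le1-q_k$. Finally
$\sum_k(1-q_k)\prod_{l\ne k}q_l\le1$, since this is the probability that exactly one of
$|Z|$ independent events fails.
\end{proof}

\begin{lemma}
\label{lem:fourier}
For every unit $k$, the sum of $\Delta_k(i,j)$ over unordered pairs is at most
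$17N^{3/4}$.
\end{lemma}

\begin{proof}
Drop the index $k$, and let $\mu$ be the mean of $f$. If $\mu=0$ every term vanishes, so
assume $\mu>0$. Write $a_i=|\hat f(\{i\})|$, $b_{ij}=|\hat f(\{i,j\})|$ and
$V=\sum_ia_i^2$. Since $0\le f\le1$, Parseval's identity gives $V\le\mu$ and
$\sum b_{ij}^2\le\mu$.

We also need the standard fourth-moment estimate for the first Fourier level
(see~\cite[Ch.~9]{odonnell}). The linear form $L=\sum_i\hat f(\{i\})x_i$ has
$\mathbb EL^4\le3V^2$. By H\"older's inequality,
$V=\mathbb E[fL]\le\mu^{3/4}(3V^2)^{1/4}$, and hence
\[
  V^2\le3\mu^3 .
\]

Both functions $p_k(\pm1\mid\cdot)$ have mean at least $\mu$, so
$\nu(i,j)\ge\mu-a_i-a_j-b_{ij}$. As $t\le1$,
\[
  \delta-t\nu\le\Bigl(\min\{a_i,a_j\}-\frac{t\mu}4\Bigr)
  +\Bigl(2b_{ij}-\frac{t\mu}4\Bigr)
  +t\Bigl(a_i-\frac\mu4\Bigr)+t\Bigl(a_j-\frac\mu4\Bigr).
\]
For $y\ge0$ and $w>0$ we have $y-w\le y^4/(8w^3)$ and $y-w\le y^2/(4w)$. Apply the first
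inequality to the first bracket and the second to the others. This gives
\[
  \Delta(i,j)\le\frac{8a_i^2a_j^2}{t^3\mu^3}+\frac{4b_{ij}^2}{t\mu}
  +\frac{t\,(a_i^2+a_j^2)}{\mu}.
\]
The sum over pairs is therefore at most $12t^{-3}+4t^{-1}+tN\le17N^{3/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By the two lemmas and $\binom N2\ge N^2/4$, the mean of $\phie$ over all pairs is at most
\[
  4t+\frac{68N^{7/4}}{N^2/4}=276\,t .
\]
Call a pair \emph{weak} if $\phie\le552\,t$. By Markov's inequality, at least $N(N-1)/4$
pairs are weak.

Every nonempty set $\mathbf d$ of distinctions has
$\phir(\mathbf d)\le\min_{M\in\mathbf d}\phid(M)$, since the overlap is contained in each
support. Moreover $\phid\le N^2$, because $\varphi(Z,z)\le|M||Z|$ for every mechanism and
purview~\cite[Theorem~1]{zt}. There are $2^{2^N-1}$ sets of mechanisms. Each set that
contains a weak pair contributes at most $552\,t$, and fewer than $2^{2^N-N(N-1)/4}$ sets
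contain none. Adding the distinctions themselves,
\[
  \Phi\le276\,t\,2^{2^N}+N^2\,2^{2^N-N(N-1)/4}+N^2\,2^N .
\]
For $N\ge8$ each of the last two terms is at most $t\,2^{2^N}$.
\end{proof}

\section{Method and scope}
\label{sec:scope}

The arguments above are conventional proofs from the published definitions. They use no
computer enumeration, and unlike those of~\cite{mayeux} they have not been checked in a
proof assistant. As in that paper, exclusion is a competition among subsets of the given
units; other spatial or temporal grains are not considered. The wheels have only $3N-2$
connections, but they lack the symmetry and bounded degree of Mayeux's cycle.

Two quantitative questions remain. The ratio $\Phi^*(N)/2^{2^N}$ lies between constant
multiples of $N^{-1}$ and $N^{-1/4}$, and we do not know its exact order. For
deterministic complexes, the deficit $2^N-\log\Phi$ at the optimum lies between
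$\frac14\log N-9$ and $2N+2$ for $N\ge8$, and we have not determined whether it too is
logarithmic.

\end{document}
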